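\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Critical Fractional Order for Fully Nonlinear\\
Sobolev Type Equations on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Caputo equations of Sobolev type on the circle whose nonlinearity
has an arbitrary order $r$, higher than that of the operator under the time derivative.
The nonlinearity is Lipschitz, and its slope in the highest derivative has a fixed sign,
parabolic if $r$ is even, and modulus between $\lambda>0$ and $\Lambda$.
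We show that the critical order of the time derivative is
$\alpha_*=\frac4\pi\arctan\sqrt{\lambda/\Lambda}$ for odd $r$, and this number plus one for even $r$.
Below $\alpha_*$ there is a unique global strong solution for data of any size.
It is smooth under smoothness and growth assumptions on the data and the nonlinearity,
and Lagrange problems that are convex in the control, with compact control operators, have optimal multi-integral controls.
Between $\alpha_*$ and the next integer, if the nonlinearity is also smooth and
convex in the highest derivative with limiting slopes $\lambda$ and $\Lambda$,
every smooth datum produces infinitely many solutions that are continuous in time
with values in $H^r$, and a quadratic tracking problem has no optimal pair.
The proofs use Fourier multipliers and a convex integration scheme controlled by a harmonic function.
\end{abstract}


\section{Introduction}

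Time derivatives of fractional order describe media with memory, and their linear theory
is well developed \cite{KST,Pruss}. Much less is known when the nonlinearity acts on the
highest space derivative. Subdiffusion equations have been treated by De~Giorgi's method
\cite{ACV,Zacher}, Hamilton--Jacobi equations by viscosity solutions \cite{GN}, and scalar
conservation laws by comparison and $L^1$ methods \cite{GCL,Ignat,LMZ}. For conservation laws,
memory has a smoothing effect if the flux is increasing \cite{GCL}, whereas the Burgers flux
admits singularities and non-entropic jumps \cite{CDMV,LMZ}. For the quasilinear fractional wave equation,
global regular solutions were obtained in \cite{BC,Grip} under restrictions on the order
or on the oscillation of the slope of the stress. All these equations have order at most two in space.

In a Sobolev type equation the time derivative acts on $Lu$, where $L$ is an unbounded operator.
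Existence and control for fractional equations of this kind are usually studied by inverting $L$
and treating the nonlinearity as a perturbation \cite{survey,FWZ,LLX}.
Debbouche and Torres \cite{DT} asked for existence, uniqueness and optimal controls when the nonlinearity
depends on a whole family of unbounded operators. Their example is
\begin{equation}
\label{eq:DT}
{}^CD^\alpha_t[u-u_{xx}]+u_{xx}=F(t,\partial_xu,\ldots,\partial_x^ru)
+\int_0^t[\mathfrak u_1+\cdots+\mathfrak u_k]\,ds,
\end{equation}
with no restriction on $r$. Their abstract hypotheses require a Lipschitz condition on the domain
of a fractional power of a bounded operator. In \eqref{eq:DT} that domain is $L^2$,
so a true dependence on derivatives is not covered. If $r\le2$, existence and uniqueness
are recovered by Picard iteration in $H^2$. If $r\ge3$, each step of that iteration loses derivatives,
and the equation is fully nonlinear.

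Here we settle this higher-order case, with periodic boundary conditions and ordinary initial data.
Let $\T=\R/2\pi\mathbb Z$, $J=[0,T]$ and $L=(1-\partial_x^2)^m$, where $m$ and $r$ are integers with $0\le2m<r$.
Put
$$
B=\pm\partial_x^r,\quad \kappa=0\quad\text{if $r$ is odd},\qquad
B=-(-\partial_x^2)^{r/2},\quad\kappa=1\quad\text{if $r$ is even},
$$
either sign being allowed in the first case, and let $Wu=(u,\partial_xu,\ldots,\partial_x^{r-1}u,Bu)$.
For $0<\alpha<1+\kappa$ we study the equation
\begin{equation}
\label{eq:main}
{}^CD^\alpha_t[Lu]=F(t,x,Wu)+g\quad\text{on } J\times\T
\end{equation}
with the conditions
\begin{equation}
\label{eq:data}
u(0)=u_0,\qquad\text{and also}\quad u_t(0)=u_1\ \text{ if }\alpha>1 .
\end{equation}
The function $F$ is Lipschitz in $Wu$, and its slope with respect to $Bu$ lies in $[\lambda,\Lambda]$,
where $0<\lambda<\Lambda$. The answer depends on the position of $\alpha$ relative to
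\begin{equation}
\label{eq:crit}
\alpha_*=\kappa+\frac4\pi\arctan\sqrt{\frac\lambda\Lambda}.
\end{equation}
For $\alpha<\alpha_*$ the problem is globally well posed. If, in addition, $F$ is smooth and $F_t,F_x$ grow at most
linearly, then smooth data of any size give smooth solutions. For $\alpha>\alpha_*$ both uniqueness and regularity fail,
for all smooth data and every such $F$ that is convex in $Bu$ with limiting slopes $\lambda$ and $\Lambda$.
Thus one fixed equation changes its nature at an explicit noninteger order. The existence of optimal controls
is lost at the same order. To our knowledge, neither this threshold nor the nonuniqueness beyond it was known,
even for $m=0$ and $r\le2$.

The positive results adapt known ideas. Comparison with an operator with constant coefficients
goes back to Cordes and Campanato \cite{Campanato,Cordes}, and in control theory it is the circle criterion
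\cite{Zames}; the closest fractional results are those of \cite{BC,Grip}. The passage from a small gain of integrability
to smoothness in two variables is in the spirit of \cite{Meyers,Nirenberg}.
The negative result uses convex integration \cite{DLS,MS,Nash}, whose ability to reach critical exponents
was shown for elliptic equations by Astala, Faraco and Sz\'ekelyhidi \cite{AFS}.
The new observation is that a fractional derivative shifts the phase of a plane wave, so that the pair
$(Bu,{}^CD^\alpha_tLu)$ moves along a circle in a suitable complex coordinate. Adding waves then imitates
the walk on spheres \cite{Muller} in the region above the graph of $F$. This region is asymptotically a sector,
and, as for Brownian exit times \cite{Burkholder}, a harmonic function keeps the walk bounded in $L^2$
when the sector is acute. By Thales' theorem, it becomes acute exactly when the circle criterion is violated.

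Section~\ref{sec:2} contains the notion of solution and the linear theory.
In Section~\ref{sec:3} we prove well-posedness (Theorem~\ref{th:wp}), regularity (Theorem~\ref{th:reg})
and nonuniqueness (Theorem~\ref{th:wild}). Section~\ref{sec:4} treats the Lagrange problem
(Theorem~\ref{th:oc}), and Section~\ref{sec:5} returns to equation \eqref{eq:DT}.


\section{Preliminaries}
\label{sec:2}

Solutions and data are real valued. We write $Q_t=[0,t]\times\T$, $Q=Q_T$, and $\widehat f(\xi)$, $\xi\in\mathbb Z$,
for Fourier coefficients in $x$. The symbols of $L$ and $B$ are $\ell(\xi)=(1+\xi^2)^m$ and $b(\xi)$.
Thus $|b(\xi)|=|\xi|^r$, and $b(\xi)$ is purely imaginary for odd $r$ and nonpositive for even $r$.
Complex powers and arguments are the principal ones. Throughout, $0<\alpha<1+\kappa$ and
$$
c=\frac{\Lambda+\lambda}2,\qquad d=\frac{\Lambda-\lambda}2,\qquad
\theta=\frac\pi2(1+\kappa-\alpha)\in(0,\pi),\qquad \gamma=\sin\min\Bigl\{\theta,\frac\pi2\Bigr\}.
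$$
We set $u_*(t)=u_0+tu_1$, with the convention that $u_1=0$ if $\alpha\le1$.

\begin{definition}
The fractional integral is $I^\alpha f(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}f(s)\,ds$.
For $2\le p<\infty$ and $0<t\le T$, the space $X_p(t)$ consists of all $z\in L^p(0,t;W^{r,p}(\T))$
such that $Lz=I^\alpha q$ for some $q\in L^p(Q_t)$. The function $q$ is unique, and we denote it by $Pz$.
\end{definition}

\begin{definition}
A \emph{strong solution} of \eqref{eq:main}--\eqref{eq:data} is a function $u$ such that
$u-u_*\in X_2(T)$ and the residual
$$
R(u)=P(u-u_*)-F(t,x,Wu)-g
$$
vanishes almost everywhere on $Q$.
\end{definition}

Here $P(u-u_*)$ is the Caputo derivative of $Lu$. The first lemma explains \eqref{eq:crit}.

\begin{lemma}
\label{lem:geom}
\begin{itemize}
\item[(a)] Let $\Delta(s,\xi)=s^\alpha\ell(\xi)-cb(\xi)$. If $\Re s>0$ and $\xi\in\R$, then
$$
|\Delta(s,\xi)|>\gamma c|\xi|^r,\qquad |\Delta(s,\xi)|\ge\gamma|s|^\alpha\ell(\xi).
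$$
Moreover, $d<\gamma c$ if $\alpha<\alpha_*$, and $d=\gamma c$ if $\alpha=\alpha_*$.
\item[(b)] Let $\mu=\sqrt{\lambda\Lambda}\,e^{i\theta}$, and define the real-linear isomorphism $\chi:\R^2\to\mathbb C$ by
$$
\Re\chi(v,q)=v,\qquad \Re\bigl(\mu\chi(v,q)\bigr)=q .
$$
Then $\chi$ maps $\{q>\max(\lambda v,\Lambda v)\}$ onto an open sector of opening $\pi/p_*$, where $p_*>1$ is given by
\begin{equation}
\label{eq:pstar}
\cot\frac\pi{p_*}=\frac{c\cos\theta-\sqrt{\lambda\Lambda}}{d\sin\theta}.
\end{equation}
One has $p_*>2$ if and only if $\alpha>\alpha_*$.
\end{itemize}
\end{lemma}

\begin{proof}
The value of $\theta$ at $\alpha=\alpha_*$ is $\theta_*=\frac\pi2-2\arctan\sqrt{\lambda/\Lambda}\in(0,\frac\pi2)$,
and $\sin\theta_*=d/c$, $\cos\theta_*=\sqrt{\lambda\Lambda}/c$. This gives the last assertion of (a)
and, once \eqref{eq:pstar} is proved, that of (b).

The inequalities in (a) are clear for $\xi=0$. If $\xi\ne0$, the number $\zeta=s^\alpha\ell(\xi)/b(\xi)$
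is nonzero and $|\arg\zeta|>\theta$, because $|\arg s^\alpha|<\pi\alpha/2$.
Hence $|\zeta-c|>\gamma c$ and $|\zeta-c|\ge\gamma|\zeta|$, as required.

The image in (b) is the intersection of the half-planes $\Re((\mu-\lambda)\zeta)>0$ and $\Re((\mu-\Lambda)\zeta)>0$.
Its opening is $\pi$ minus the argument of
$$
(\mu-\Lambda)(\bar\mu-\lambda)=2\sqrt{\lambda\Lambda}\,\bigl(\sqrt{\lambda\Lambda}-c\cos\theta+id\sin\theta\bigr),
$$
which proves \eqref{eq:pstar}.
\end{proof}

The next statement combines the Marcinkiewicz theorem with the restriction theorem for multipliers.

\begin{lemma}[See \cite{deLeeuw,Saeki} and {\cite[Ch.~IV]{Stein}}]
\label{lem:marc}
Let $M\in C^\infty(\R^2)$ be such that $(\tau\partial_\tau)^i(\xi\partial_\xi)^jM$ is bounded for all $i,j\ge0$.
Then the restriction of $M$ to $\R\times\mathbb Z$ is a Fourier multiplier on $L^p(\R\times\T)$ for $1<p<\infty$.
\end{lemma}

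For $\sigma>0$ define
$$
M_j(\tau,\xi)=\frac{(i\xi)^j}{\Delta(\sigma+i\tau,\xi)}\quad(0\le j<r),\qquad
M_r(\tau,\xi)=\frac{b(\xi)}{\Delta(\sigma+i\tau,\xi)} .
$$
By Lemma~\ref{lem:geom}(a),
\begin{equation}
\label{eq:M}
|M_r|<\frac1{\gamma c},\qquad |M_j|\le\gamma^{-1}c^{-j/r}\sigma^{-\alpha(1-j/r)}\quad(j<r).
\end{equation}
The same lemma gives $|(\tau\partial_\tau)^i(\xi\partial_\xi)^l\Delta|\le C_{i,l}|\Delta|$,
so Lemma~\ref{lem:marc} applies to each $M_j$. We denote its multiplier norm on $L^p(\R\times\T)$ by $\|M_j\|_{(p)}$.
We also write $\|f\|_{p,\sigma}$ for the $L^p$ norm of the function $(t,x)\mapsto e^{-\sigma t}f(t,x)$
on the cylinder under consideration.

\begin{lemma}
\label{lem:G}
Let $2\le p<\infty$ and $0<t_0\le T$. The operator $P-cB:X_p(t_0)\to L^p(Q_{t_0})$ is bijective.
If $G$ is its inverse and $f$ is extended by zero, then the components of $WGf$ are the restrictions to $Q_{t_0}$ of
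\begin{equation}
\label{eq:G}
e^{\sigma t}M_j(D)\bigl(e^{-\sigma t}f\bigr),\qquad j=0,\ldots,r .
\end{equation}
\end{lemma}

\begin{proof}
The equation $(P-cB)z=f$ means that
$\ell(\xi)\widehat z=I^\alpha\bigl(cb(\xi)\widehat z+\widehat f\,\bigr)$ for every $\xi\in\mathbb Z$.
Each of these scalar Volterra equations has at most one integrable solution, so $P-cB$ is injective.
Define $z$ by \eqref{eq:G} with $j=0$. Then $Wz$ is given by \eqref{eq:G}, and $e^{-\sigma t}Wz\in L^2\cap L^p(\R\times\T)$.
The function $1/\Delta(\cdot,\xi)$ is bounded and holomorphic for $\Re s>\sigma$. By the Paley--Wiener theorem,
$\widehat z(\cdot,\xi)$ vanishes for $t<0$, and its Laplace transform is that of $\widehat f(\cdot,\xi)$ divided by $\Delta$.
Since $I^\alpha$ multiplies Laplace transforms by $s^{-\alpha}$, the Volterra equations hold.
\end{proof}


\section{Main results}
\label{sec:3}

We write the last argument of $F$ as $w=(w',v)$, with $w'=(w_0,\ldots,w_{r-1})\in\R^r$ and $v\in\R$.
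The following assumptions are used:
\begin{itemize}
\item[($F_1$)] $F$ is measurable in $(t,x)$, $F(\cdot,\cdot,0)\in L^2(Q)$, and there is $K\ge0$ such that
$$
|F(t,x,w',v)-F(t,x,\tilde w',v)|\le K\sum_{j<r}|w_j-\tilde w_j| .
$$
\item[($F_2$)] $\lambda(v-\tilde v)\le F(t,x,w',v)-F(t,x,w',\tilde v)\le\Lambda(v-\tilde v)$ whenever $v>\tilde v$.
\item[($F_3$)] $F\in C^\infty(Q\times\R^{r+1})$ and $|F_t|+|F_x|\le C(1+|w|)$. Moreover,
$u_0,u_1\in C^\infty(\T)$ and $g\in C^\infty(Q)$.
\item[($F_4$)] $F$ is convex in $v$, and $F(t,x,0,v)/v$ tends to $\lambda$ as $v\to-\infty$
and to $\Lambda$ as $v\to+\infty$, uniformly on $Q$.
\end{itemize}

\begin{theorem}
\label{th:wp}
Assume ($F_1$)--($F_2$), and let $u_0,u_1\in H^r(\T)$ and $g\in L^2(Q)$. If $\alpha<\alpha_*$, then
\eqref{eq:main}--\eqref{eq:data} has exactly one strong solution. Solutions with different data satisfy
\begin{equation}
\label{eq:lip}
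\|u-\tilde u\|_{L^2(J;H^r)}\le C\bigl(\|u_0-\tilde u_0\|_{H^r}+\|u_1-\tilde u_1\|_{H^r}+\|g-\tilde g\|_{L^2(Q)}\bigr).
\end{equation}
If $\alpha=\alpha_*$ and $K=0$, there is at most one strong solution.
\end{theorem}

Assumptions ($F_1$)--($F_2$) enter through the inequality
\begin{equation}
\label{eq:near}
|F(t,x,w)-F(t,x,\tilde w)-c(v-\tilde v)|\le d|v-\tilde v|+K\sum_{j<r}|w_j-\tilde w_j| .
\end{equation}
Accordingly, we set
$$
\mathcal E(z)=\Bigl(|Pz-cBz|-d|Bz|-K\sum_{j<r}|\partial_x^jz|\Bigr)_+ .
$$
The proof of Theorem~\ref{th:wp} rests on the following lemma.

\begin{lemma}
\label{lem:stab}
Let $\alpha<\alpha_*$. There are $\sigma>0$, $p_0>2$, $\vartheta<1$ and $C$ such that,
for $p\in\{2,p_0\}$ and every $t\in(0,T]$,
\begin{gather}
d\|BGf\|_{p,\sigma}+K\sum_{j<r}\|\partial_x^jGf\|_{p,\sigma}\le\vartheta\|f\|_{p,\sigma},
\qquad f\in L^p(Q_t),\label{eq:contr}\\
\|Wz\|_{L^p(Q_t)}+\|Pz\|_{L^p(Q_t)}\le C\|\mathcal E(z)\|_{L^p(Q_t)},\qquad z\in X_p(t).\label{eq:stab}
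\end{gather}
\end{lemma}

\begin{proof}
Since $d<\gamma c$, Plancherel's theorem and \eqref{eq:M} allow us to fix $\sigma$ so large that
$$
d\|M_r\|_{(2)}+K\sum_{j<r}\|M_j\|_{(2)}<1 .
$$
By Riesz--Thorin interpolation between $L^2$ and $L^4$, this strict inequality persists for some exponent $p_0>2$.
Now \eqref{eq:contr} follows from Lemma~\ref{lem:G}. Given $z\in X_p(t)$, put $f=Pz-cBz$, so that $z=Gf$.
Then $\|f\|_{p,\sigma}\le\|\mathcal E(z)\|_{p,\sigma}+\vartheta\|f\|_{p,\sigma}$.
This bounds $f$, and \eqref{eq:G} bounds $Wz$ and $Pz=f+cBz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wp}]
The function $u=u_*+Gf$ is a strong solution if and only if $f\in L^2(Q)$ satisfies
\begin{equation}
\label{eq:fix}
f=F(t,x,Wu_*+WGf)+g-cBGf .
\end{equation}
For $\alpha<\alpha_*$, the right-hand side is a contraction in the norm $\|\cdot\|_{2,\sigma}$,
by \eqref{eq:near} and \eqref{eq:contr}. This proves existence and uniqueness.
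For two sets of data, $z=(u-u_*)-(\tilde u-\tilde u_*)$ satisfies
$\mathcal E(z)\le C|W(u_*-\tilde u_*)|+|g-\tilde g|$, and \eqref{eq:stab} gives \eqref{eq:lip}.

Let $\alpha=\alpha_*$ and $K=0$, and let $z$ be the difference of two strong solutions.
Then $f=Pz-cBz$ satisfies $|f|\le d|Bz|$. By \eqref{eq:M}, $d|M_r|<1$ at every point, for any $\sigma>0$.
If $f\neq0$, Plancherel's theorem and Lemma~\ref{lem:G} would give $d\|Bz\|_{2,\sigma}<\|f\|_{2,\sigma}$,
a contradiction. Hence $f=0$ and $z=0$.
\end{proof}

We next show that no singularity forms below the critical order.

\begin{theorem}
\label{th:reg}
Assume ($F_1$)--($F_3$) and $\alpha<\alpha_*$. Then the strong solution belongs to $C^\infty((0,T]\times\T)$.
For all $i,j\ge0$, the function $(t\partial_t)^i\partial_x^ju$ is bounded, and
$\|u(t)-u_*(t)\|_{C^j(\T)}=O(t^\alpha)$.
\end{theorem}

\begin{proof}
The function $F(t,x,Wu_*+w)+g$ satisfies the same assumptions as $F$. We may therefore suppose that
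$u_*=0$ and $g=0$. Fix $p=p_0$. The contraction \eqref{eq:fix} also acts on $L^p(Q)$, so $u\in X_p(T)$.

We use the variables $y=(\log t,x)$, with $\partial_1=t\partial_t$ and $\partial_2=\partial_x$, and the norm
$$
[f]=\sup_{0<t\le T}t^{-1/p}\|f\|_{L^p(Q_t)} .
$$
It is equivalent to the supremum of the $L^p(dy)$ norms over the cylinders $(s-1,s)\times\T$, $s\le\log T$.
Let $V$ be the space of functions with $[f]+[\nabla_yf]<\infty$. Since $p>2$, the compact Sobolev embedding on these
cylinders gives, for every $\varepsilon>0$,
\begin{equation}
\label{eq:ehr}
\|f\|_\infty\le\varepsilon[\nabla_yf]+C_\varepsilon[f],\qquad f\in V .
\end{equation}
In particular, $V$ is an algebra. Let $Y$ be the space of all $z\in X_p(T)$ with $\|z\|_Y=[Wz]+[Pz]<\infty$, and let
$Y^n$ consist of the functions whose $y$-derivatives of order at most $n$ belong to $Y$.
The constant in \eqref{eq:stab} does not depend on $t$, so
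\begin{equation}
\label{eq:Y}
\|z\|_Y\le C[\mathcal E(z)],\qquad z\in X_p(T).
\end{equation}
As $\mathcal E(u)\le|F(\cdot,\cdot,0)|$ is bounded, $u\in Y$.

For $i\in\{1,2\}$ and $0<h<1$, put $S_hf(y)=f(y-he_i)$ and $\delta_h=(1-S_h)/h$.
Then $[S_hf]\le[f]$ and $[\delta_hf]\le[\partial_if]$. With $\alpha_1=\alpha$ and $\alpha_2=0$,
the homogeneity of $I^\alpha$ gives $PS_h=e^{-\alpha_ih}S_hP$, that is,
\begin{equation}
\label{eq:comm}
P\delta_hz=\delta_hPz+\frac{1-e^{-\alpha_ih}}h\,S_hPz .
\end{equation}
If $z\in Y$ and $\|\delta_hz\|_Y$ is bounded as $h\to0$, weak compactness in $L^p$ shows that
$\partial_iz\in Y$ and $P\partial_iz=(\partial_i+\alpha_i)Pz$.

\emph{First derivatives.} From $Pu=F(y,Wu)$, \eqref{eq:near}, \eqref{eq:comm} and ($F_3$) we obtain
$$
\mathcal E(\delta_hu)\le C\bigl(1+|S_hWu|+|S_hPu|\bigr).
$$
Hence $u\in Y^1$ by \eqref{eq:Y}. In particular, $Wu\in V$ is bounded. From now on $w$ stays in a bounded set,
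on which all derivatives of $F$ with respect to $(y,w)$ are bounded.

Let $\mathbf a=F_w(y,Wu)$. Its last component lies in $[\lambda,\Lambda]$ and the others in $[-K,K]$.
Suppose that $z\in Y$ satisfies
\begin{equation}
\label{eq:linz}
Pz=\mathbf a\cdot Wz+f,\qquad f\in V .
\end{equation}
Then $\mathcal E(\delta_hz)\le|\delta_h\mathbf a||S_hWz|+|\delta_hf|+\alpha|S_hPz|$, and consequently
\begin{equation}
\label{eq:dq}
\|\delta_hz\|_Y\le C\bigl(1+\|\delta_hWu\|_\infty\bigr),
\end{equation}
where $C$ may depend on $z$ and $f$ but not on $h$.

\emph{Second derivatives.} The function $\partial_ju$ satisfies \eqref{eq:linz} with
$f=(F_{y_j}+\alpha_jF)(y,Wu)\in V$. The quantity $N_h=\sum_j\|\delta_h\partial_ju\|_Y$ is finite for each $h$.
Applying \eqref{eq:ehr} to $\delta_hWu$ in \eqref{eq:dq}, we get $N_h\le C\varepsilon N_h+C'_\varepsilon$.
For small $\varepsilon$ this bounds $N_h$ independently of $h$. Thus $u\in Y^2$.
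It follows that $\nabla_yWu$ is bounded, and so is the right-hand side of \eqref{eq:dq}.

\emph{Higher derivatives.} Suppose that $u\in Y^n$ with $n\ge2$, and let $|\nu|=n$. Then
$$
P\partial^\nu u=(\partial_1+\alpha)^{\nu_1}\partial_2^{\nu_2}\bigl(F(y,Wu)\bigr)=\mathbf a\cdot W\partial^\nu u+f_\nu .
$$
Here $f_\nu$ is a polynomial in the derivatives of $Wu$ of order at most $n-1$, whose coefficients are derivatives
of $F$ evaluated at $(y,Wu)$. All these factors belong to the algebra $V$. So \eqref{eq:dq} applies, and $u\in Y^{n+1}$.

By induction and \eqref{eq:ehr}, all $y$-derivatives of $u$ and $Pu$ are bounded.
The last assertion follows from $L\partial_x^ju=I^\alpha\partial_x^jPu$.
\end{proof}

We now turn to orders above the critical one.

\begin{definition}
A \emph{supersolution} is a function $u\in u_*+X_2(T)$ such that $Wu$ and $P(u-u_*)$ are continuous on $Q$,
$R(u)=0$ for $t=0$, and $R(u)>0$ for $0<t\le T$.
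\end{definition}

\begin{theorem}
\label{th:wild}
Assume ($F_1$)--($F_4$) and $\alpha_*<\alpha<1+\kappa$. Let $2\le p<p_*$, with $p_*$ as in \eqref{eq:pstar}.
Supersolutions exist. For every supersolution $\bar u$ and every $\eta>0$, problem
\eqref{eq:main}--\eqref{eq:data} has a strong solution $u$ such that
\begin{itemize}
\item[(a)] $u\in C(J;W^{r,p}(\T))$, $P(u-u_*)\in C(J;L^p(\T))$, and \eqref{eq:main} holds in $L^p(\T)$ for every $t\in J$;
\item[(b)] $|\partial_x^j(u-\bar u)|\le\eta$ on $Q$ for $0\le j<r$;
\item[(c)] $u(t)\notin H^s(\T)$ for all $s>r$ and $0<t\le T$.
\end{itemize}
In particular, there are infinitely many strong solutions with properties (a) and (c).
\end{theorem}

We need three lemmas, in which the assumptions of Theorem~\ref{th:wild} are in force.

\begin{lemma}
\label{lem:super}
A supersolution exists.
\end{lemma}

\begin{proof}
Let $f_0=F(0,\cdot,Wu_0)+g(0,\cdot)$ and $\tilde u=u_*+t^\alpha L^{-1}f_0/\Gamma(1+\alpha)$.
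Then $P(\tilde u-u_*)=f_0$, so $|R(\tilde u)|\le Ct^{\alpha'}$ with $\alpha'=\min\{\alpha,1\}$.
The function
$$
\varphi(t)=(C+1)\sum_{n\ge0}K^nI^{(n+1)\alpha}t^{\alpha'}
$$
is continuous and nonnegative, vanishes at $0$, and satisfies $P\varphi=K\varphi+(C+1)t^{\alpha'}$.
Since $W\varphi=(\varphi,0,\ldots,0)$, assumption ($F_1$) gives $R(\tilde u+\varphi)\ge t^{\alpha'}$.
This residual vanishes at $t=0$.
\end{proof}

For an integer $N\ge1$, choose $\xi_N\in\{N,-N\}$ such that $1/b(\xi_N)=N^{-r}e^{i\pi(1+\kappa)/2}$.
Define $\omega_N<0$ by $|\omega_N|^\alpha=|\mu|N^r/\ell(N)$. Then $|\omega_N|\to\infty$, because $r>2m$, and
\begin{equation}
\label{eq:disp}
(i\omega_N)^\alpha\,\frac{\ell(\xi_N)}{b(\xi_N)}=\mu .
\end{equation}
Given a real amplitude $A\in C_c^\infty((0,\infty)\times\T)$, we put
$$
\phi_N=\omega_Nt+\xi_Nx,\qquad z_N=\Re\frac{Ae^{i\phi_N}}{b(\xi_N)} .
$$

\begin{lemma}
\label{lem:wave}
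The function $z_N$ belongs to $X_2(T)$, and $Pz_N$ is continuous. As $N\to\infty$, uniformly on $Q$,
$$
\partial_x^jz_N\to0\quad(j<r),\qquad \chi(Bz_N,Pz_N)-Ae^{i\phi_N}\to0 .
$$
If $A=0$ for $t\le t_1$, then $z_N=Pz_N=0$ for $t\le t_1$. Finally, if $\Psi(t,x,\phi)$ is continuous on $Q\times\T$, then
\begin{equation}
\label{eq:avg}
\int_\T\Psi(t,x,\phi_N)\,dx\longrightarrow\int_\T\frac1{2\pi}\int_0^{2\pi}\Psi(t,x,\phi)\,d\phi\,dx
\quad\text{uniformly in }t\in J .
\end{equation}
\end{lemma}

\begin{proof}
By the Leibniz rule, $\partial_x^jz_N=O(1/N)$ for $j<r$, $Bz_N=\Re(Ae^{i\phi_N})+O(1/N)$, and
$$
Lz_N=\Re\Bigl(\frac{\ell(\xi_N)}{b(\xi_N)}A_Ne^{i\phi_N}\Bigr),\qquad\text{where } A_N\to A\text{ in }C_c^\infty .
$$
For $\psi\in C_c^\infty(0,\infty)$, the function $D^\alpha\psi=I^{2-\alpha}\psi''$ satisfies $I^\alpha D^\alpha\psi=\psi$,
and $D^\alpha$ acts on such functions as the Fourier multiplier $(i\tau)^\alpha$. Therefore $Pz_N=D^\alpha Lz_N$,
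which gives the assertions on continuity and support. If $\widetilde A_N$ is the Fourier transform of $A_N$ in time, then
$$
\frac{D^\alpha(A_Ne^{i\omega_Nt})}{(i\omega_N)^\alpha e^{i\omega_Nt}}-A_N
=\frac1{2\pi}\int_\R\Bigl[\frac{(i\omega_N+i\tau)^\alpha}{(i\omega_N)^\alpha}-1\Bigr]\widetilde A_N(\tau,x)e^{i\tau t}\,d\tau .
$$
The bracket tends to zero for each $\tau$ and has modulus at most $2(1+|\tau|)^2$ for large $N$, while
$|\widetilde A_N|\le C(1+|\tau|)^{-4}$. So the integral tends to zero uniformly.
By \eqref{eq:disp}, $Pz_N=\Re(\mu Ae^{i\phi_N})+o(1)$, and the definition of $\chi$ gives the second limit.

For $\Psi=\psi(t,x)e^{in\phi}$ with $\psi$ smooth, \eqref{eq:avg} is trivial if $n=0$ and follows from an integration by parts in $x$ otherwise.
Finite sums of such functions are dense in $C(Q\times\T)$.
\end{proof}

We now introduce the harmonic function that controls the construction.
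Fix $\bar u$, $\eta$, and exponents $p<p_1<p_2<p_*$. Let $\Sigma$ be the open sector of opening $\pi/p_2$
that has the same bisector $\{te^{i\phi_0}:t>0\}$ as the sector in Lemma~\ref{lem:geom}(b). The function
$H(\zeta)=\Re\bigl((e^{-i\phi_0}\zeta)^{p_1}\bigr)$ is harmonic in $\Sigma$, and
\begin{equation}
\label{eq:H}
H(\zeta)\ge\cos\Bigl(\frac{\pi p_1}{2p_2}\Bigr)|\zeta|^{p_1},\qquad\zeta\in\Sigma .
\end{equation}
Since $\Sigma$ is strictly wider than the sector of Lemma~\ref{lem:geom}(b), there is $\varepsilon_0\in(0,d)$ such that
$$
q>\max\{(\lambda+\varepsilon_0)v,(\Lambda-\varepsilon_0)v\}\quad\Longrightarrow\quad\chi(v,q)\in\Sigma .
$$
By ($F_1$) and ($F_4$), there is $C_0$ such that $F(t,x,w',v)+g+C_0$ exceeds this maximum for all $v$, provided that
$|w_j-\partial_x^j\bar u(t,x)|\le\eta$ for $j<r$. For such $w'$ we therefore have
\begin{equation}
\label{eq:inside}
q\ge F(t,x,w',v)+g(t,x)\quad\Longrightarrow\quad\chi(v,q+C_0)\in\Sigma .
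\end{equation}
Let $\mathcal S$ be the set of supersolutions $u$ with $\max_{j<r}\|\partial_x^j(u-\bar u)\|_\infty<\eta$.
For $u\in\mathcal S$, the function $\chi_u=\chi(Bu,P(u-u_*)+C_0)$ takes its values in $\Sigma$, and we put
$$
\mathcal H(u)=\max_{t\in J}\int_\T H(\chi_u)\,dx,\qquad
\mathcal D(u)=\max_{t\in J}\int_\T\sqrt{R(u)}\,dx>0 .
$$

\begin{lemma}
\label{lem:step}
There is $\varrho<1$, depending only on $\lambda$, $\Lambda$ and $\theta$, with the following property.
For all $u\in\mathcal S$ and $t_0\in(0,T]$ there is an amplitude $A$, with
$0\le A\le R(u)/(4\Lambda)$ on $Q$ and $A>0$ on $[t_0,T]\times\T$, such that
$$
u+z_N\in\mathcal S\quad\text{and}\quad\mathcal D(u+z_N)\le\varrho\,\mathcal D(u)\quad\text{for all large }N,
\qquad \lim_{N\to\infty}\mathcal H(u+z_N)=\mathcal H(u).
$$
\end{lemma}

\begin{proof}
Write $R=R(u)$, $A_0=R/(4\Lambda)$ and $Wu=(w',v)$. For $\zeta\in\mathbb C$ define
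$$
\mathcal R(t,x,\zeta)=R+\Re(\mu\zeta)-F(t,x,w',v+\Re\zeta)+F(t,x,w',v).
$$
This is the residual obtained by adding $\zeta$ to $\chi_u$ and leaving $w'$ unchanged.
By ($F_2$) and $|\mu|\le\Lambda$, we have $|\mathcal R-R|\le2\Lambda|\zeta|$. Together with \eqref{eq:inside}, this gives
\begin{equation}
\label{eq:disc}
\mathcal R(t,x,\zeta)\ge\tfrac12R(t,x)\quad\text{and}\quad\chi_u(t,x)+\zeta\in\Sigma
\qquad\text{if }|\zeta|\le A_0(t,x).
\end{equation}
Convexity of $F$ in $v$ yields $\mathcal R\le R+\Re((\mu-F_v)\zeta)$, with $F_v$ evaluated at $(t,x,Wu)$.
The number $\beta=|\mu-F_v|/(4\Lambda)$ lies in the interval $[\Im\mu/(4\Lambda),1/2]$, whose left endpoint is positive.
By strict concavity of the square root, the maximum $\varrho_0$ of
$\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\beta\cos\phi}\,d\phi$ over this interval is less than $1$. Hence
\begin{equation}
\label{eq:gain}
\frac1{2\pi}\int_0^{2\pi}\sqrt{\mathcal R(t,x,A_0e^{i\phi})}\,d\phi\le\varrho_0\sqrt{R(t,x)} .
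\end{equation}
We take $\varrho=(1+\varrho_0)/2$.

The function $A_0$ is continuous and vanishes exactly at $t=0$. It is therefore a uniform limit on $Q$
of amplitudes $A$ with $0\le A\le A_0$: extend $(A_0-\varepsilon)_+$ to a continuous nonnegative function with compact support in
$(0,\infty)\times\T$, and mollify on a sufficiently small scale. By \eqref{eq:gain} and uniform continuity, we can fix $A$
so close to $A_0$ that $A>0$ on $[t_0,T]\times\T$ and
\begin{equation}
\label{eq:gain2}
\max_{t\in J}\int_\T\frac1{2\pi}\int_0^{2\pi}\sqrt{\mathcal R(t,x,Ae^{i\phi})}\,d\phi\,dx<\varrho\,\mathcal D(u).
\end{equation}
By Lemma~\ref{lem:wave} and ($F_1$)--($F_2$), uniformly on $Q$,
\begin{equation}
\label{eq:exp}
R(u+z_N)=\mathcal R(t,x,Ae^{i\phi_N})+o(1),\qquad \chi_{u+z_N}=\chi_u+Ae^{i\phi_N}+o(1).
\end{equation}
Choose $t_1>0$ such that $A=0$ for $t\le t_1$. The residual is unchanged for $t\le t_1$.
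For $t\ge t_1$, the function $R$ has a positive lower bound, so \eqref{eq:disc} and \eqref{eq:exp} show that the new residual
is positive for large $N$. Since $\partial_x^jz_N\to0$ for $j<r$, we get $u+z_N\in\mathcal S$.
The bound on $\mathcal D(u+z_N)$ follows from \eqref{eq:avg}, \eqref{eq:gain2} and \eqref{eq:exp}.

By \eqref{eq:disc}, the union of the closed discs with centers $\chi_u(t,x)$ and radii $A(t,x)$ is a compact subset of $\Sigma$.
Thus \eqref{eq:avg}, \eqref{eq:exp} and the mean value property give
$$
\int_\T H(\chi_{u+z_N})\,dx\longrightarrow
\int_\T\frac1{2\pi}\int_0^{2\pi}H(\chi_u+Ae^{i\phi})\,d\phi\,dx=\int_\T H(\chi_u)\,dx
$$
uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wild}]
Supersolutions exist by Lemma~\ref{lem:super}. Put $u^0=\bar u$. Given $u^n\in\mathcal S$, apply
Lemma~\ref{lem:step} with $t_0=T/(n+1)$, and set $u^{n+1}=u^n+z_{N_n}$. We choose $N_n\ge n+2$ so large that
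$u^{n+1}\in\mathcal S$ and
\begin{gather}
\mathcal D(u^{n+1})\le\varrho\,\mathcal D(u^n),\qquad \mathcal H(u^{n+1})\le\mathcal H(u^n)+2^{-n},\label{eq:it1}\\
|\chi_{u^{n+1}}-\chi_{u^n}|\le\frac{R(u^n)}{4\Lambda}+2^{-n},\qquad
\max_{j<r}\|\partial_x^j(u^{n+1}-u^n)\|_\infty\le2^{-n},\label{eq:it2}\\
\bigl|\widehat{Bu^{n+1}}(t,N_l)\bigr|>\frac1{\log N_l}\qquad\text{for }0\le l\le n,\quad\frac T{l+1}\le t\le T.\label{eq:it3}
\end{gather}
Conditions \eqref{eq:it1} and \eqref{eq:it2} can be met by Lemmas~\ref{lem:wave} and \ref{lem:step}.
For $l<n$, the strict inequality \eqref{eq:it3} holds for $u^n$ on a compact interval. It is preserved because
every fixed Fourier coefficient of $Bz_N$ tends to zero uniformly in $t$. For $l=n$, it follows from the uniform limit
$$
\bigl|\widehat{Bu^n}(t,N)+\widehat{Bz_N}(t,N)\bigr|\longrightarrow\frac1{4\pi}\int_\T A(t,x)\,dx ,
$$
whose right-hand side has a positive minimum on $[t_0,T]$.

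By \eqref{eq:H} and \eqref{eq:it1}, the sequence $\chi_{u^n}$ is bounded in $C(J;L^{p_1}(\T))$.
So is $R(u^n)$, because $R(u)\le C(1+|\chi_u|)$ on $\mathcal S$. Write $p=\delta/2+(1-\delta)p_1$ with $0<\delta<1$.
H\"older's inequality and \eqref{eq:it1} give, for every $t\in J$,
$$
\int_\T R(u^n)^p\,dx\le\Bigl(\int_\T\sqrt{R(u^n)}\,dx\Bigr)^\delta\Bigl(\int_\T R(u^n)^{p_1}\,dx\Bigr)^{1-\delta}
\le C\varrho^{\delta n}.
$$
By \eqref{eq:it2}, the increments of $Wu^n$ and of $P(u^n-u_*)$ are therefore summable in $C(J;L^p(\T))$.
Let $u$ be the limit of $u^n$. Passing to the limit in $L(u^n-u_*)=I^\alpha P(u^n-u_*)$ and in the residuals,
we see that $u$ is a strong solution with properties (a) and (b).
By \eqref{eq:it3}, for each $t>0$ we have $|\widehat{Bu}(t,N_l)|\ge1/\log N_l$ for all large $l$. This proves (c).

Finally, $\bar u$ is not a solution, but by (b) it is a uniform limit of solutions satisfying (a) and (c).
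Hence there are infinitely many of them.
\end{proof}

\begin{corollary}
\label{cor:iff}
Let $F=\Phi(v)$, where $\Phi$ is smooth, convex or concave, and
$0<\lambda=\inf\Phi'<\sup\Phi'=\Lambda<\infty$. Let the data be smooth and $0<\alpha<1+\kappa$.
Then \eqref{eq:main}--\eqref{eq:data} has at most one strong solution if $\alpha\le\alpha_*$,
and infinitely many if $\alpha>\alpha_*$.
\end{corollary}

\begin{proof}
A convex $\Phi$ satisfies ($F_1$)--($F_4$) with $K=0$, so Theorems~\ref{th:wp} and \ref{th:wild} apply.
If $\Phi$ is concave, replace $u$ by $-u$ and $\Phi(v)$ by $-\Phi(-v)$.
\end{proof}

\begin{remark}
At $\alpha=\alpha_*$ we prove only uniqueness, and only when $K=0$. For $\alpha>\alpha_*$ we do not assert that smooth
solutions blow up, that the solutions of Theorem~\ref{th:wild} obey an entropy or energy inequality,
or that the exponent $p_*$ is the largest possible.
\end{remark}

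\begin{remark}
Let $\alpha<\alpha_*$, and let $h:L^2(J;H^r)\to H^r$ be continuous with relatively compact range.
Under the assumptions of Theorem~\ref{th:wp}, denote by $u^\psi$ the solution with initial value $\psi$.
By \eqref{eq:lip}, Schauder's theorem applies to $\psi\mapsto u_0+h(u^\psi)$.
It gives a strong solution that satisfies the nonlocal condition $u(0)=u_0+h(u)$.
\end{remark}


\section{Optimal multi-integral controls}
\label{sec:4}

Let $Z$ be a separable reflexive Banach space, and let $U\subset Z^k$ be bounded, closed and convex, with $0\in U$.
The set $U_{ad}$ consists of the measurable functions $\mathfrak u=(\mathfrak u_1,\ldots,\mathfrak u_k):J\to U$.
As in \cite{DT}, the controls enter through their time integrals:
\begin{equation}
\label{eq:control}
g(t)=\int_0^t[\mathcal B_1\mathfrak u_1(s)+\cdots+\mathcal B_k\mathfrak u_k(s)]\,ds .
\end{equation}
We assume:
\begin{itemize}
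\item[($F_5$)] The linear operators $\mathcal B_j:Z\to L^2(\T)$ are compact.
\item[($F_6$)] $\mathcal L:J\times H^r(\T)\times Z^k\to[0,\infty]$ is Borel measurable and convex in its last argument,
and $\mathcal L(t,\cdot,\cdot)$ is sequentially lower semicontinuous for the norm topology of $H^r$ and the weak topology of $Z^k$.
\end{itemize}
A pair $(u,\mathfrak u)$ is feasible if $\mathfrak u\in U_{ad}$ and $u$ is a strong solution of
\eqref{eq:main}--\eqref{eq:data} with $g$ given by \eqref{eq:control}. The Lagrange problem reads:
\begin{equation}
\label{LP}\tag{$LP$}
\text{minimize}\quad\mathcal J(u,\mathfrak u)=\int_0^T\mathcal L(t,u(t),\mathfrak u(t))\,dt\quad\text{over all feasible pairs}.
\end{equation}

\begin{theorem}
\label{th:oc}
Assume ($F_1$), ($F_2$) and ($F_5$), and let $u_0,u_1\in H^r(\T)$.
\begin{itemize}
\item[(a)] If $\alpha<\alpha_*$, then \eqref{LP} has an optimal pair for every $\mathcal L$ satisfying ($F_6$).
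\item[(b)] Suppose that $\alpha_*<\alpha<1+\kappa$ and that ($F_3$)--($F_4$) hold with $g=0$.
Let $\bar u$ be any supersolution for $g=0$, and let
$\mathcal L(t,u,\mathfrak u)=\|u-\bar u(t)\|_{L^2}^2+\|\mathfrak u\|_{Z^k}^2$, which satisfies ($F_6$).
Then \eqref{LP} has infimum zero and no optimal pair.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Feasible pairs exist by Theorem~\ref{th:wp}. Let $(u^n,\mathfrak u^n)$ be a minimizing sequence.
The set $U_{ad}$ is bounded, closed and convex in $L^2(J;Z^k)$, so we may suppose that
$\mathfrak u^n$ converges weakly to some $\mathfrak u\in U_{ad}$. By ($F_5$), the corresponding terms \eqref{eq:control} converge
in $L^2(\T)$ for each $t$. They are uniformly bounded, and hence converge in $L^2(Q)$.
By \eqref{eq:lip}, $u^n$ converges in $L^2(J;H^r)$ to the solution $u$ associated with $\mathfrak u$.
Balder's theorem \cite{Balder} states that, under ($F_6$), $\mathcal J$ is sequentially lower semicontinuous
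for strong convergence in $L^1(J;H^r)$ and weak convergence in $L^1(J;Z^k)$. Thus $(u,\mathfrak u)$ is optimal.

(b) For every $\eta>0$, Theorem~\ref{th:wild} gives a feasible pair $(u,0)$ with $\mathcal J\le2\pi T\eta^2$.
A pair of zero cost would have $\mathfrak u=0$ and $u=\bar u$. This pair is not feasible, since $R(\bar u)>0$ for $t>0$.
\end{proof}


\section{An example}
\label{sec:5}

Let $\Phi(v)=2v+\sqrt{1+v^2}-1$. This function is analytic and convex, with $\Phi(0)=0$, $\lambda=1$ and $\Lambda=3$.
We consider the following periodic case of \eqref{eq:DT}, with scalar controls and profiles $b_j\in L^2(\T)$:
\begin{equation}
\label{eq:ex}
{}^CD^\alpha_t[u-u_{xx}]+u_{xx}=\Phi(u_{xxx})+\sum_{j=1}^kb_j(x)\int_0^t\mathfrak u_j(s)\,ds,\qquad|\mathfrak u_j|\le1 .
\end{equation}
Here $m=1$, $r=3$, $F=\Phi(v)-w_2$, and
$$
\alpha_*=\frac4\pi\arctan\frac1{\sqrt3}=\frac23 .
$$
For $0<\alpha<2/3$, every initial value in $H^3(\T)$ and every admissible control determine one global strong solution.
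Without control, smooth initial values give solutions that are smooth for $t>0$.
Every Lagrange problem satisfying ($F_6$) is solvable.

Now let $2/3<\alpha<1$, a range that contains the value $\alpha=4/5$ chosen in \cite{DT}.
Take $u_0=0$ and no control. Then $u=0$ is a solution, and $\bar u=t^2$ is a supersolution, with
$R(\bar u)=2t^{2-\alpha}/\Gamma(3-\alpha)$. By Theorem~\ref{th:wild}, the same problem has solutions in $C(J;H^3(\T))$
that are uniformly as close to $t^2$ as we wish. By Theorem~\ref{th:oc}, the functional
$$
\int_0^T\Bigl[\int_\T|u-t^2|^2\,dx+\sum_{j=1}^k|\mathfrak u_j|^2\Bigr]dt
$$
has no minimizer subject to \eqref{eq:ex} and $u(0)=0$. The instability is already present among smooth solutions.
Indeed, the functions $u^n$ in the proof of Theorem~\ref{th:wild} belong to $C^\infty(Q)$ and stay close to $t^2$,
while they solve the equation with continuous forcing terms $R(u^n)$ that tend to zero in $C(J;L^2(\T))$.

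The case $m=0$ gives two familiar models. With zero initial data, the fractional conservation law and the
fractional wave equation have the weak forms
$$
v=\partial_xI^\alpha\Phi(v),\quad v\in L^2(Q),\qquad\text{and}\qquad
w=\partial_xI^\alpha\Phi(w_x),\quad w\in L^2(J;H^1).
$$
Their solutions correspond bijectively to the strong solutions of \eqref{eq:main} with $F=\Phi$, zero data,
and $r=1$ or $r=2$, through $u=I^\alpha\Phi(v)$, $v=u_x$, and $u=I^\alpha\Phi(w_x)$, $w=u_x$.
By Corollary~\ref{cor:iff}, for $0<\alpha<1$ the first equation has only the zero solution
if and only if $\alpha\le2/3$. For $0<\alpha<2$, the second has only the zero solution if and only if $\alpha\le5/3$.


\small

\begin{thebibliography}{99}

\bibitem{survey}
R. P. Agarwal, D. Baleanu, J. J. Nieto, D. F. M. Torres\ and\ Y. Zhou,
A survey on fuzzy fractional differential and optimal control nonlocal evolution equations,
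J. Comput. Appl. Math. {\bf 339} (2018), 3--29. {\tt arXiv:1709.07766}

\bibitem{ACV}
M. Allen, L. Caffarelli\ and\ A. Vasseur,
A parabolic problem with a fractional time derivative,
Arch. Ration. Mech. Anal. {\bf 221} (2016), 603--630.

\bibitem{AFS}
K. Astala, D. Faraco\ and\ L. Sz\'ekelyhidi, Jr.,
Convex integration and the $L^p$ theory of elliptic equations,
Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) {\bf 7} (2008), 1--50.

\bibitem{Balder}
E. J. Balder,
Necessary and sufficient conditions for $L_1$-strong-weak lower semicontinuity of integral functionals,
Nonlinear Anal. {\bf 11} (1987), 1399--1404.

\bibitem{BC}
E. Bazhlekova\ and\ Ph. Cl\'ement,
Global smooth solutions for a quasilinear fractional evolution equation,
J. Evol. Equ. {\bf 3} (2003), 237--246.

\bibitem{Burkholder}
D. L. Burkholder,
Exit times of Brownian motion, harmonic majorization, and Hardy spaces,
Adv. Math. {\bf 26} (1977), 182--205.

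\bibitem{Campanato}
S. Campanato,
On the condition of nearness between operators,
Ann. Mat. Pura Appl. (4) {\bf 167} (1994), 243--256.

\bibitem{CDMV}
G. M. Coclite, S. Dipierro, F. Maddalena\ and\ E. Valdinoci,
Singularity formation in fractional Burgers' equations,
J. Nonlinear Sci. {\bf 30} (2020), 1285--1305. {\tt arXiv:1905.13263}

\bibitem{Cordes}
H. O. Cordes,
\"Uber die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen,
Math. Ann. {\bf 131} (1956), 278--312.

\bibitem{DT}
A. Debbouche\ and\ D. F. M. Torres,
Sobolev type fractional dynamic equations and optimal multi-integral controls with fractional nonlocal conditions,
Fract. Calc. Appl. Anal. {\bf 18} (2015), 95--121. {\tt arXiv:1409.6028}

\bibitem{deLeeuw}
K. de Leeuw,
On $L_p$ multipliers,
Ann. of Math. (2) {\bf 81} (1965), 364--379.

\bibitem{DLS}
C. De Lellis\ and\ L. Sz\'ekelyhidi, Jr.,
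The Euler equations as a differential inclusion,
Ann. of Math. (2) {\bf 170} (2009), 1417--1436.

\bibitem{FWZ}
M. Fe\v ckan, J. Wang\ and\ Y. Zhou,
Controllability of fractional functional evolution equations of Sobolev type via characteristic solution operators,
J. Optim. Theory Appl. {\bf 156} (2013), 79--95.

\bibitem{GN}
Y. Giga\ and\ T. Namba,
Well-posedness of Hamilton--Jacobi equations with Caputo's time fractional derivative,
Comm. Partial Differential Equations {\bf 42} (2017), 1088--1120.

\bibitem{Grip}
G. Gripenberg,
Nonlinear Volterra equations of parabolic type due to singular kernels,
J. Differential Equations {\bf 112} (1994), 154--169.

\bibitem{GCL}
G. Gripenberg, Ph. Cl\'ement\ and\ S.-O. Londen,
Smoothness in fractional evolution equations and conservation laws,
Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) {\bf 29} (2000), 231--251.

\bibitem{Ignat}
L. I. Ignat,
Energy methods and optimal decay for time-fractional equations,
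preprint, 2026. {\tt arXiv:2611.07185}

\bibitem{KST}
A. A. Kilbas, H. M. Srivastava\ and\ J. J. Trujillo,
{\it Theory and applications of fractional differential equations},
Elsevier, Amsterdam, 2006.

\bibitem{LLX}
F. Li, J. Liang\ and\ H. K. Xu,
Existence of mild solutions for fractional integrodifferential equations of Sobolev type with nonlocal conditions,
J. Math. Anal. Appl. {\bf 391} (2012), 510--525.

\bibitem{LMZ}
J.-G. Liu, Z. Ma\ and\ Z. Zhou,
Explicit and implicit TVD schemes for conservation laws with Caputo derivatives,
J. Sci. Comput. {\bf 72} (2017), 291--313. {\tt arXiv:1610.03025}

\bibitem{Meyers}
N. G. Meyers,
An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations,
Ann. Scuola Norm. Sup. Pisa Cl. Sci. (3) {\bf 17} (1963), 189--206.

\bibitem{Muller}
M. E. Muller,
Some continuous Monte Carlo methods for the Dirichlet problem,
Ann. Math. Statist. {\bf 27} (1956), 569--589.

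\bibitem{MS}
S. M\"uller\ and\ V. \v Sver\'ak,
Convex integration for Lipschitz mappings and counterexamples to regularity,
Ann. of Math. (2) {\bf 157} (2003), 715--742.

\bibitem{Nash}
J. Nash,
$C^1$ isometric imbeddings,
Ann. of Math. (2) {\bf 60} (1954), 383--396.

\bibitem{Nirenberg}
L. Nirenberg,
On nonlinear elliptic partial differential equations and H\"older continuity,
Comm. Pure Appl. Math. {\bf 6} (1953), 103--156.

\bibitem{Pruss}
J. Pr\"uss,
{\it Evolutionary integral equations and applications},
Birkh\"auser, Basel, 1993.

\bibitem{Saeki}
S. Saeki,
Translation invariant operators on groups,
T\^ohoku Math. J. (2) {\bf 22} (1970), 409--419.

\bibitem{Stein}
E. M. Stein,
{\it Singular integrals and differentiability properties of functions},
Princeton Univ. Press, Princeton, NJ, 1970.

\bibitem{Zacher}
R. Zacher,
Global strong solvability of a quasilinear subdiffusion problem,
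J. Evol. Equ. {\bf 12} (2012), 813--831.

\bibitem{Zames}
G. Zames,
On the input-output stability of time-varying nonlinear feedback systems, Part II,
IEEE Trans. Automat. Control {\bf 11} (1966), 465--476.

\end{thebibliography}
\end{document}
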